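# CORE ALLOCATIONS THAT DEPEND ONLY ON THE GAME: A SQUARE ROOT THRESHOLD FOR LINEAR PROGRAMMING GAMES

Claude

*Autonomous unpublished manuscript*

ABSTRACT

An optimal dual solution gives a core allocation of a linear programming game, but the allocation depends on how the program is written. We show that, unless P = NP, no deterministic polynomial time rule for choosing a core allocation depends on the game alone, and none always pays symmetric players equally. We then determine the exponent of the best possible approximation. For games with $n$ players, there is a polynomial time rule with both properties that gives each coalition at least $1/(2\sqrt n)$ of its value. When players may own several constraints, no such rule with either property guarantees the fraction $n^{-1/2+\varepsilon}$, unless P = NP. The same bound holds for flow games in which players own sets of arcs, unless NP has quasi-polynomial time algorithms.

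## 1. Introduction

Duality supplies core allocations for the assignment games of Shapley and Shubik [1972], the production games of Owen [1975] and the flow games of Kalai and Zemel [1982]. Gamble and Pazgal [1995] gave a general model in which players own the constraints of a linear program, and showed that solving one dual program yields a point of the core. They also noticed a defect of this method. By rewriting the program of a two player game, without changing the value of any coalition, they moved the set of dual allocations onto an arbitrary subinterval of the core. Whoever writes the program can therefore influence who is paid.

The defect disappears when the core equals the set of dual allocations, and both Samet and Zemel [1984] and Gamble and Pazgal give conditions for this. In general one would like a solution concept, that is, a function of the game alone. The familiar candidates have been found intractable one at a time. For flow games, Fang et al. [2002] proved the hardness of testing core membership, Deng et al. [2009] that of the nucleolus, and Gangam et al. [2024] that of the leximin and leximax core allocations. The last authors therefore choose among the dual allocations, the *Owen set* of van Gellekom et al. [2000], which again depends on the formulation. These results leave open whether some other solution concept is both stable and easy to compute.

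In this paper we show that there is none, unless P = NP, and we measure how much stability must be given up. Call a rule *invariant* if its output depends only on the characteristic function. An allocation is in the *$k$-core* if it gives every coalition at least $1/k$ of its value. Rules are deterministic throughout. Our main result, Theorems 2 and 6, is the following.

> For linear programming games with $n$ players, a polynomial time invariant rule can always reach the $2\sqrt n$-core. Unless P = NP, no such rule always reaches the $n^{1/2-\varepsilon}$-core, for any fixed $\varepsilon>0$. Both statements remain true with equal treatment of symmetric players in place of invariance.

The lower bound allows a player to own several constraints. With one constraint per player we obtain it with a smaller positive exponent. Every game involved has a nonempty core, and a point of it can be found in polynomial time. All of the difficulty comes from asking that the answer depend only on the game, or respect its symmetries. We know of no earlier hardness result for these games that covers all solution concepts at once.

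The proofs hide a coalition whose existence is hard to decide. Related arguments concern properties of circuits that depend only on the function computed; see Barak et al. [2012] and Impagliazzo et al. [2017]. Here the hidden coalition must also leave the game totally balanced.

Section 2 describes the model. Section 3 treats the exact core, and Section 4 gives the $2\sqrt n$ rule. Section 5 constructs the hidden coalitions, which are used in Section 6 to prove the lower bound. Section 7 extends the example of Gamble and Pazgal from dual pricing to every polynomial time core rule.

## 2. Games, Formulations and Rules

A *game* is a function $v$ on the subsets of $N=\{1,\dots,n\}$ with $v(\emptyset)=0$. For $w\in\mathbb R^N$ write $w(S)=\sum_{i\in S}w_i$. Following Kuipers [1994], for $k\ge1$ let

$$k\text{-Core}(v)=\{w \mid w(N)=v(N),\ \ k\,w(S)\ge v(S)\ \ \forall S\subseteq N\}.$$

The *core* is the 1-core. A game is *totally balanced* if its restriction to every coalition has a nonempty core. Players $i$ and $j$ are *symmetric* if exchanging them never changes the value of a coalition.

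### The Model

A *formulation* is a rational linear program with a finite optimum,

$$\text{Max}\ \{cx \mid Ax\le b,\ x\ge0\},\qquad b\ge0,$$

together with an owner for each row. A coalition $S$ may use a variable only if it owns every row in which that variable has a nonzero coefficient. Its value $v(S)$ is the optimum when all other variables are fixed at zero. We call $v$ an *LP game*.

Where stated, we also allow *public* rows with right hand side zero. These bind every coalition and need no owner. A *flow game* is an example: each arc of a network has an owner, and $v(S)$ is the maximum flow through the arcs of $S$.

LP games are nonnegative and totally balanced, with or without public rows (Gamble and Pazgal [1995], Section 3). In particular, every $k$-core allocation is nonnegative.

A *rule* is a deterministic algorithm that receives a formulation and returns an allocation. It is a *$k$-core rule* if its output is always in the $k$-core, where $k$ may depend on $n$. We say that a rule:

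- is *invariant* if it returns the same allocation on any two formulations of the same game;
- satisfies *equal treatment* if it always pays symmetric players equally.

The nucleolus has both properties and lies in the core. Dual pricing is a polynomial time core rule.

## 3. Selecting from the Core

Suppose that each player owns one row, $A$ is a 0-1 matrix and $b$ is a vector of ones. Then the core is the set of dual optima (Gamble and Pazgal [1995], Theorem 5). Its leximin point gives a polynomial time rule with both properties. The next theorem shows that this fails just beyond the assignment game.

*Theorem 1:* Unless P = NP, no polynomial time core rule is invariant, and none satisfies equal treatment. This holds for each of the following classes, with data written in binary.

(a) LP games in which each player owns one row, $A\ge0$, and each column has two nonzero entries.

(b) Flow games on three bundles of parallel arcs placed in series, where each player owns at most two arcs.

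Proof: We reduce from the NP-complete problem Partition. Given positive integers $a_1,\dots,a_m$ with sum $2B$, it asks whether $a(I)=B$ for some set $I$. The players are suppliers $1,\dots,m$ and two buyers $p,q$. For a coalition $S$, let $I$ be its set of suppliers and $\beta$ its number of buyers. In each class we construct a formulation $F$ whose game satisfies

$$v(N)<2B,\qquad v(S)=\min\{a(I),\beta B\}\ \text{ unless } p\in S \text{ and } a(I)=\beta B. \tag{1}$$

For (a), maximize $\sum_i(x_i+y_i+y_i')$ over nonnegative variables subject to

$$\begin{aligned}
x_i+y_i+(1+1/B)\,y_i'&\le a_i &&\text{(owned by } i),\\
\textstyle\sum_i\big((1+1/B)\,y_i+y_i'\big)&\le B &&\text{(owned by } p),\\
\textstyle\sum_i x_i&\le B &&\text{(owned by } q).
\end{aligned}$$

Clearly $v(S)\le\min\{a(I),\beta B\}$, with equality if $p\notin S$. If $p$ is the only buyer in $S$, the bound is attained by $y_i=a_i$ when $a(I)\le B-1$, and by $y_i'=a_iB/a(I)$ when $a(I)\ge B+1$. If both buyers are in $S$ and $a(I)\le2B-1$, it is attained by dividing each $a_i$ between $x_i$ and $y_i$ in the ratio $B:(B-1)$.

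Adding all rows shows that twice the objective, plus $\frac1B\sum_i(y_i+y_i')$, is at most $4B$. If that sum is zero, the objective is at most $B$. Hence $v(N)<2B$.

For (b), supplier $i$ owns an arc of capacity $a_i$ in the first bundle. Each buyer owns an arc of capacity $B$ in the second. In the third, the arcs of $i$, $q$ and $p$ have capacities $a_i/2$, $B/2$ and $(B-1)/2$. The capacity of $S$ in the third bundle is the average of its capacities in the other two, less $1/2$ if $p\in S$. Since $a(I)$ and $\beta B$ are integers, (1) follows.

Let $F'$ be $F$ with the names $p$ and $q$ exchanged. If there is no partition, the only exceptional coalition in (1) is $N$. Then $p$ and $q$ are symmetric, and $F$ and $F'$ define the same game.

If $a(I)=B$, then $q$ can earn $B$ in $F$ either with $I$ or with the remaining suppliers. Adding these two core inequalities gives

$$2B\le v(N)-w_p+w_q.$$

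So $w_q>w_p$ throughout the core of $F$, and $w_p>w_q$ throughout the core of $F'$.

An equal treatment rule therefore decides Partition by comparing $w_p$ and $w_q$. An invariant rule decides it by comparing its outputs on $F$ and $F'$. Q.E.D.

Remarks:

1. Class (b) consists of Owen production games with one product and three resources.
2. The Owen set cannot be repaired by passing to a set valued concept. Suppose one could compute in polynomial time a linear description of a nonempty part of the core that depends only on $v$. Its lexicographically least point would be an invariant core rule.

## 4. A Rule in the $2\sqrt n$-Core

We now give up exact stability. The following rule looks only at values of coalitions, so it is automatically invariant. For an LP game, each value is found by solving one linear program.

*Theorem 2:* There is a polynomial time algorithm which, given access to the values of a nonnegative totally balanced game, returns an allocation in the $2\sqrt n$-core that pays symmetric players equally.

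Proof: Let $V=v(N)$. The core is nonempty and nonnegative, so $v(S)\le V$ for all $S$. If $V=0$, return zero. Otherwise put $t=\lceil\sqrt n\,\rceil$. Call a set $T$ *flat* if

$$v(T)-v(T\setminus i)\le V/t\qquad\forall i\in T.$$

Starting from $N$, repeatedly delete the first player who violates this inequality. Each deletion lowers the value by more than $V/t$. We therefore reach a flat set $T$ with $|N\setminus T|\le t-1$.

For any flat set $U$ of this size, define $x^U_i=V/t$ for $i\in U$ and $x^U_i=V$ for $i\notin U$. We claim that

$$x^U(N)\le 2\sqrt n\,V,\qquad x^U(S)\ge v(S)\quad\forall S. \tag{2}$$

The first inequality holds because $t-1+n/t\le2\sqrt n$. The second is clear if $S\not\subseteq U$. If $S\subseteq U$, take $y$ in the core of the subgame on $U$. Then $y_i\le v(U)-v(U\setminus i)\le V/t$, so $v(S)\le y(S)\le x^U(S)$.

It remains to obtain equal treatment without knowing which players are symmetric. Let $\tau_{ij}$ be the transposition of $i$ and $j$. We keep a graph $G$ on $N$, initially complete. An edge $ij$ is deleted only when we find a set $S$ with $v(\tau_{ij}S)\ne v(S)$, and we store that set. Thus symmetric players always remain adjacent.

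Suppose $v(\pi S)\neq v(S)$, where $\pi$ is a product of polynomially many transpositions along edges of $G$. Applying these to $S$ one at a time, we find one that changes the value, and we can delete its edge. We use this observation in two ways, always making the first available choice.

First, suppose $il$ and $lj$ are edges but $ij$ is not. Apply the observation to $\tau_{ij}=\tau_{il}\tau_{lj}\tau_{il}$ and the set stored for $ij$. When no such triple remains, $G$ is a disjoint union of cliques.

Second, for $\theta\in[0,1)$ let $\pi_\theta$ rotate each clique $K$ by $\lfloor\theta|K|\rfloor$ places. There are at most $n$ different permutations $\pi_\theta$. If some $\pi_\theta T$ is not flat, then $\pi_\theta$ changes the value of $T$ or of some $T\setminus i$. We delete an edge and return to the first step.

After at most $\binom n2$ deletions, $G$ is a union of cliques and every $\pi_\theta T$ is flat. The vector

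$$x=\int_0^1x^{\pi_\theta T}\,d\theta$$

satisfies both inequalities in (2), and it is constant on each clique. Return $w=Vx/x(N)$. Q.E.D.

## 5. Hidden Coalitions

The example of Section 3 violates the core only slightly. For a large violation we must hide a coalition of about $\sqrt n$ players. If it does not exist, the hiding device must have no effect except on coalitions that omit at most about $\sqrt n$ players.

The device is a *monotone circuit*. Its inputs are the players, and it has AND and OR gates of unbounded fan-in. It *accepts* $S$ if it is true when exactly the inputs in $S$ are true. An empty OR is false.

Finding small accepted sets is the minimum monotone satisfying assignment problem. Hardness results for it are given by Dinur and Safra [2004], Charikar et al. [2016] and Guruswami et al. [2026]. We need a two-sided gap that these do not state, so we give a full proof. The use of dispersers in such problems goes back to Umans [1999], and the conjunction over all hash functions is an idea of Marx [2013].

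Fix an integer $m\ge3$, and let $\ell\ge2m$ be a power of two. Put

$$n=\ell^{(m+1)(m+2)},\qquad d=2\ell^{2m}\sqrt n\ \le\ 2n^{1/2+2/m},$$

$$q=\ell^{m+2},\qquad h=\ell^m,\qquad L=h^m,\qquad r=\sqrt n .$$

All of these are powers of two. Note that $n=q^{m+1}$ and $qL/2=n/(2\ell^{2m})$.

We encode strings by the code of Parvaresh and Vardy [2005]. Let $\mathbb F$ be the field with $q$ elements. Let $E(Y)$ be irreducible of degree $\ell$ over $\mathbb F$; it can be found in deterministic polynomial time (Shoup [1990]). View $u\in\mathbb F_2^\ell$ as the polynomial $\sum_{i<\ell}u_iY^i$. Define $u^{(j)}=u^{h^j}\bmod E$ and

$$\gamma_y(u)=\big(u^{(0)}(y),\dots,u^{(m-1)}(y)\big)\in\mathbb F^m,\qquad y\in\mathbb F.$$

Each $\gamma_y$ is $\mathbb F_2$-linear, because $h$ is a power of two.

Identify $N$ with the affine plane over the field with $r$ elements. This plane has $n$ nonvertical lines. Label them bijectively as $\lambda(y,c)$, with $(y,c)\in\mathbb F\times\mathbb F^m$. Call $u$ *visible* in $S$ if $\lambda(y,\gamma_y(u))\subseteq S$ for every $y\in\mathbb F$.

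*Lemma 3:* If $|N\setminus S|>d$, then fewer than $L$ strings are visible in $S$.

Proof: Let $R=N\setminus S$, and let $X$ count the points of $R$ on a random nonvertical line. Then $\mathrm E X=|R|/r$. Incidences with two points are independent if their first coordinates differ, and mutually exclusive otherwise. So $\operatorname{Var}X\le \mathrm EX$, and Chebyshev's inequality gives

$$\Pr(X=0)\le r/|R|<1/(2\ell^{2m}).$$

Hence the set $W$ of labels of lines contained in $S$ has fewer than $qL/2$ elements.

The rest is the argument of Guruswami, Umans and Vadhan [2009]. By counting coefficients, there is a nonzero polynomial $Q(Y,Z_0,\dots,Z_{m-1})$ vanishing on $W$, with degree less than $q/2$ in $Y$ and less than $h$ in each $Z_j$. Since $E$ has no root in $\mathbb F$, we may divide out powers of $E$ and assume that $E$ does not divide $Q$.

If $u$ is visible, then $Q(Y,u^{(0)},\dots,u^{(m-1)})$ vanishes on $\mathbb F$. Its degree is less than $q/2+mh\ell\le q$, so it is the zero polynomial. Thus, in the field $\mathbb F[Y]/(E)$, the element $u$ is a root of

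$$Q(Y,Z,Z^h,\dots,Z^{h^{m-1}}).$$

Distinct monomials in the $Z_j$ give distinct powers of $Z$. This is therefore a nonzero polynomial in $Z$ of degree less than $L$. Q.E.D.

*Proposition 4:* Let $\Phi$ be a nonempty 3-CNF formula with $\ell$ variables and at most $\ell$ clauses. In polynomial time one can construct a monotone circuit $C$ on $N$, of depth $O(\log n)$, with the following properties.

(a) If $\Phi$ is satisfiable, then for every $w\in\mathbb R^N_+$ the circuit accepts a set $S^*$ with $w(S^*)\le (d/n)\,w(N)$.

(b) If $\Phi$ is unsatisfiable, then every accepted set omits at most $d$ players.

Proof: Repeated halving divides the $\ell$ coordinates into $2\ell-1$ dyadic intervals. Let $u_J$ be $u$ with all coordinates outside $J$ set to zero. For a dyadic interval $I$, define

$$A_I(S)=\{u \mid u=u_I,\ \text{and } u_J \text{ is visible in } S\text{ for every dyadic }J\subseteq I\}.$$

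Call $S$ *deficient* if $|N\setminus S|>d$. For such a set, Lemma 3 gives $|A_I(S)|<L$ for all $I$.

Let $\mathbb K$ be the field with $n^2$ elements. For $\mu\in\mathbb K$ define the hash function $\eta_\mu(u)=\sum_i u_i\mu^i$. Two distinct strings collide for fewer than $\ell$ values of $\mu$, and $\ell L^2\le n^2$. Consequently, for any two sets of fewer than $L$ strings, some $\eta_\mu$ is injective on each of them.

A *test* is one of the maps $\eta_\mu$, one of the maps $\gamma_y$, or the projection $\pi_\kappa$ onto the variables of a clause $\kappa$. There are polynomially many tests. Each is $\mathbb F_2$-linear and takes values in a space of at most $n^2$ elements.

For tests $\varphi,\psi$ and values $a,b$ we build a gate $G_I(\varphi,a;\psi,b)$, intended to express

$$\text{some }u\in A_I(S)\text{ has }\varphi(u)=a\text{ and }\psi(u)=b. \tag{3}$$

We prove two statements by induction on $|I|$:

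(i) for every $S$, (3) implies that the gate accepts $S$;

(ii) for deficient $S$, acceptance implies (3).

Let $X_{y,c}$ be the AND of the players on $\lambda(y,c)$. If $|I|=1$, only two strings are supported on $I$. Take the OR of $\bigwedge_yX_{y,\gamma_y(u)}$ over those which have the required test values. This expresses (3) exactly.

Otherwise let $I'$ and $I''$ be the halves of $I$. For $\omega=(\mu,\alpha',\alpha'')\in\mathbb K^3$ define

$$H_\omega(\varphi,a)=\bigvee_{a'+a''=a}\Big(G_{I'}(\eta_\mu,\alpha';\varphi,a')\wedge G_{I''}(\eta_\mu,\alpha'';\varphi,a'')\Big),$$

$$G_I(\varphi,a;\psi,b)=\bigwedge_{\mu}\ \bigvee_{\alpha',\alpha''}\Big(H_\omega(\varphi,a)\wedge H_\omega(\psi,b)\wedge\bigwedge_{y}\bigvee_{c}\big(H_\omega(\gamma_y,c)\wedge X_{y,c}\big)\Big).$$

For (i), let $u$ satisfy (3). For each $\mu$ choose $\alpha'=\eta_\mu(u_{I'})$ and $\alpha''=\eta_\mu(u_{I''})$. By induction and linearity, $H_\omega(\chi,\chi(u))$ accepts for every test $\chi$. Since $u$ is visible, every $X_{y,\gamma_y(u)}$ accepts as well. So $G_I$ accepts.

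For (ii), choose $\mu$ with $\eta_\mu$ injective on $A_{I'}(S)$ and on $A_{I''}(S)$. Take $\alpha',\alpha''$ for which the outer bracket is true. Since $H_\omega(\varphi,a)$ accepts, induction gives $u'\in A_{I'}(S)$ and $u''\in A_{I''}(S)$ with hashes $\alpha'$ and $\alpha''$. These strings are unique. Put $u=u'+u''$.

By uniqueness and induction, $H_\omega(\chi,e)$ can accept only when $e=\chi(u)$. It follows that $\varphi(u)=a$, that $\psi(u)=b$, and that $u$ is visible. Every smaller dyadic interval in $I$ lies in $I'$ or $I''$, so $u\in A_I(S)$. This completes the induction.

Let $I_0$ be the interval of all coordinates, and define

$$C_0=\bigwedge_\mu\ \bigvee_{\alpha\in\mathbb K}\ \bigwedge_{\kappa}\ \bigvee_{b\text{ satisfying }\kappa}G_{I_0}(\eta_\mu,\alpha;\pi_\kappa,b).$$

This circuit has polynomial size, and each halving adds a constant to its depth.

Suppose $C_0$ accepts a deficient set $S$. Choose $\eta_\mu$ injective on $A_{I_0}(S)$. By (ii), the strings witnessing the different clauses lie in $A_{I_0}(S)$ and have the same hash. They are therefore one string, which satisfies $\Phi$.

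Conversely, suppose $u$ satisfies $\Phi$. Let $S_0$ be the union of the lines $\lambda(y,\gamma_y(u_J))$ over all $y$ and all dyadic $J$. By (i), $C_0$ accepts $S_0$. Moreover

$$|S_0|\le2\ell qr=2\ell^{m+3}r\le d.$$

Finally, let $C$ be the OR of the $n$ circuits obtained from $C_0$ by shifting $\{1,\dots,n\}$ cyclically. Property (b) is preserved. Property (a) follows by averaging $w$ over the shifts of $S_0$. Q.E.D.

Any 3-CNF formula can be brought into the required form, with $\ell$ as large as we wish, by adding unused variables.

## 6. The $k$-Core of LP Games

We will hide the circuit inside a game in which all players are symmetric. For $1\le t\le n$ let

$$g_{n,t}(S)=\max\{0,\ |S|-(n-t)\}.$$

The grand coalition earns $t$, and each absent player costs one unit until nothing is left.

*Lemma 5:* Let $C$ and $d$ be as in Proposition 4. Let $d<t\le n$, and let $P$ be a set of $t$ players. There is a game $v_P$ with $v_P(N)=t$ such that:

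(a) if $\Phi$ is unsatisfiable, then $v_P=g_{n,t}$;

(b) if $C$ accepts $S$, then $v_P(S)\ge|S\cap P|-d$.

A formulation of $v_P$ with all data in $\{0,\pm1\}$ can be constructed in polynomial time. It can be chosen without public rows, or with public rows and one row per player. An acyclic network with unit capacities and flow game $v_P$ can be constructed in time $n^{O(\log n)}$.

Proof: Write $P=\{p_1,\dots,p_t\}$ and $N_j=(N\setminus P)\cup\{p_1,\dots,p_j\}$. Let $\Theta_j$ accept $S$ when $|S\cap N_j|>n-t$. Halving the inputs repeatedly gives a monotone circuit for $\Theta_j$ of polynomial size and depth $O(\log n)$. Adding the members of $S\cap P$ to $S\setminus P$ one at a time shows that

$$g_{n,t}(S)=\sum_{j=1}^t\,(p_j\wedge\Theta_j)(S).$$

Define $v_P=\sum_jD_j$, where

$$D_j=p_j\wedge\Theta_j\quad(j\le d),\qquad D_j=p_j\wedge(\Theta_j\vee C)\quad(j>d).$$

Then $v_P(N)=t$, and (b) is immediate. If $\Phi$ is unsatisfiable and $C$ accepts $S$, then for $j>d$,

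$$|S\cap N_j|\ge(n-t+j)-d>n-t.$$

So $\Theta_j$ already accepts $S$. This proves (a).

For the formulation, take a separate copy of each circuit $D_j$. Give every gate and every input a nonnegative variable $\xi$, and impose

$$\begin{aligned}
\xi_i&\le1&&\text{for an input } i,\\
\xi_e-\xi_f&\le0&&\text{for an AND gate } e \text{ and each child } f,\\
\xi_e-\textstyle\sum_f\xi_f&\le0&&\text{for an OR gate } e \text{ with children } f.
\end{aligned}$$

Player $i$ owns the input rows for $i$, and $p_j$ owns the gate rows of $D_j$. Maximize the sum of the $t$ output variables.

If $p_j\notin S$, the $j$th output variable cannot be used. If $p_j\in S$, the inputs outside $S$ are zero, and by induction every false gate is zero. The truth values themselves are feasible, and the output is at most $\xi_{p_j}\le1$. So the $j$th copy contributes exactly $D_j(S)$.

Alternatively, make all gate rows public and use a single input variable $z_i$ for each player, who owns the row $z_i\le1$. The same argument applies.

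For the network, unfold each $D_j$ into a formula of size $n^{O(\log n)}$. Replace an input $i$ by a unit arc owned by $i$, an AND by a series connection, and an OR by a parallel connection. The network for $D_j$ starts with the single arc of $p_j$, so it carries exactly $D_j(S)$ units. Connect the $t$ networks in parallel. Q.E.D.

*Theorem 6:* Consider polynomial time rules that are invariant or satisfy equal treatment. Fix $\varepsilon\in(0,1/2)$.

(a) Unless P = NP, none is an $n^{1/2-\varepsilon}$-core rule for LP games with data in $\{0,\pm1\}$. This holds with several rows per player and no public rows. It also holds with one row per player and public rows.

(b) Unless NP $\subseteq$ DTIME$(2^{O(\log^2 n)})$, none is an $n^{1/2-\varepsilon}$-core rule for flow games on acyclic networks with unit capacities, where players may own several arcs.

(c) There is a constant $\delta>0$ such that, unless P = NP, none is an $n^\delta$-core rule for LP games with one row per player and no public rows.

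Proof: For (a) and (b), choose $m\ge3$ with $2/m<\varepsilon$. For large $\ell$, the factor $k=n^{1/2-\varepsilon}$ satisfies

$$k<n/(8d). \tag{4}$$

Put $t=2d$. For each of the $n$ cyclic intervals $P$ of length $t$, run the rule on the formulation of $v_P$, and call its output $w^P$. We claim that

$$\Phi\text{ is satisfiable}\iff w^P(P)>t^2/n\ \text{ for every such }P. \tag{5}$$

Suppose $\Phi$ is unsatisfiable. Then every $v_P$ equals $g_{n,t}$. An equal treatment rule pays each player $t/n$, so $w^P(P)=t^2/n$. An invariant rule returns the same vector $w$ for all $P$, and the average of $w(P)$ over the intervals is $t^2/n$. In both cases the right side of (5) fails.

Suppose $\Phi$ is satisfiable, and fix $P$. By Proposition 4, $C$ accepts a set $S^*$ with $w^P(S^*)\le td/n$. It also accepts $P\cup S^*$, so $v_P(P\cup S^*)\ge t-d=t/2$. The $k$-core inequality and (4) give

$$w^P(P)\ \ge\ \frac t{2k}-\frac{td}n\ >\ \frac{3td}n\ >\ \frac{t^2}n.$$

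This proves (5). It decides 3-SAT in polynomial time in case (a), and in time $2^{O(\log^2\ell)}$ in case (b).

For (c), take $m=8$, so that $d\le2n^{3/4}$. Start from the formulation with public rows, and write these rows as $M(z,\xi)\le0$. Add zero rows if necessary, so that their number is the same for every $P$.

Make $n$ copies of the variables, indexed by $s$. Give each copy two further nonnegative variables $\sigma^s,\tau^s$ and the rows

$$M(z^s,\xi^s)+(\sigma^s-\tau^s)\mathbf 1\le0,\qquad \tau^s-\sigma^s\le0,\qquad \sum_iz_i^s-\sigma^s\le0.$$

Each of these rows is owned by a new player. Call the new players of one copy a *team*. An original player $i$ owns the single row $\sum_sz_i^s\le1$. Maximize the sum of the objectives of the copies.

In any feasible solution $\sigma^s\ge\tau^s$, so $M(z^s,\xi^s)\le0$. Summing the copies shows that a coalition $S$ earns at most $v_P(S\cap N)$. If $S$ contains a team, it attains this value in that copy, with $\sigma^s=\tau^s=n$.

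The variable $\sigma^s$ appears in every row of its team. If the team is incomplete, then $\sigma^s=0$, so $z^s=0$ and that copy earns nothing. The new game therefore has value $v_P(S\cap N)$ when $S$ contains a team, and zero otherwise.

It has at most $n^{c}$ players, for an absolute constant $c$. Take $\delta=1/(5c)$. The guaranteed factor $k$ is then at most $n^{1/5}$, so (4) holds for large $\ell$.

If $\Phi$ is unsatisfiable, the new game does not depend on $P$, and the original players are symmetric. They receive at most $t$ in total. As before, some $P$ has $w^P(P)\le t^2/n$.

If $\Phi$ is satisfiable, add to $P\cup S^*$ the least paid team. That team receives at most $t/n\le td/n$. Hence

$$w^P(P)\ \ge\ \frac t{2k}-\frac{2td}n\ >\ \frac{2td}{n}=\frac{t^2}n,$$

and (5) holds again. Q.E.D.

Remarks:

1. By Theorem 2, the exponent $1/2$ in (a) and (b) is best possible. We do not know the best exponent in (c).
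2. Parts (a) and (b) use invariance or equal treatment only on formulations of the games $g_{n,t}$.
3. The flow results of Deng et al. and Gangam et al. have one arc per player. Our theorems do not cover that case, and we leave open whether it admits a polynomial time invariant core rule.

## 7. Steering a Rule

Gamble and Pazgal move the dual allocation around the core of a fixed game by changing its formulation. Unless P = NP, every polynomial time core rule can be moved in the same way, up to a vanishing relative error. No invariance or equal treatment assumption is needed here.

*Theorem 7:* Fix a rational $\varepsilon\in(0,1/2)$ and put $t=\lceil n^{1/2+\varepsilon}\rceil$. Let $z^n\in\text{Core}(g_{n,t})$ be rational allocations computable in time polynomial in $n$. Consider any polynomial time core rule for LP games in which players may own several rows. Unless P = NP, for infinitely many $n$ there is a formulation of $g_{n,t}$, of size polynomial in $n$, on which the rule returns an allocation $w$ with

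$$\|w-z^n\|_1\le8\,n^{-\varepsilon/2}\,t.$$

Proof: Choose $m$ with $2/m\le\varepsilon/2$. Then $4d\le8n^{-\varepsilon/2}t$, and $d<t$ for large $\ell$. Write $z=z^n$.

The core inequalities for $\{i\}$ and $N\setminus i$ give $0\le z_i\le1$. Place half-open intervals of lengths $z_1,\dots,z_n$ end to end in $[0,t)$. For each $\theta\in[0,1)$, exactly $t$ of them meet $\theta+\mathbb Z$. Averaging over $\theta$ expresses $z$ as a convex combination $\sum_P\rho_P\mathbf 1_P$ of at most $n+1$ sets of size $t$.

Given $\Phi$, take disjoint copies of the formulations of these games $v_P$, and multiply their objectives by $\rho_P$. The resulting game is $v=\sum_P\rho_Pv_P$. It equals $g_{n,t}$ if $\Phi$ is unsatisfiable. Let $w$ be the output of the rule.

If $\Phi$ is satisfiable, choose an accepted set $S^*$ with $w(S^*)\le td/n\le d$. For every coalition $U$, Lemma 5 gives

$$w(U)+d\ \ge\ v(U\cup S^*)\ \ge\ \sum_P\rho_P\big(|U\cap P|-d\big)\ =\ z(U)-d.$$

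Since $w(N)=z(N)$, it follows that $\|w-z\|_1\le4d$.

Thus every satisfiable formula passes the test $\|w-z\|_1\le4d$. If unsatisfiable formulas passed it for only finitely many $n$, the test would decide 3-SAT in polynomial time. So, unless P = NP, they pass it for infinitely many $n$. Their formulations are the required formulations of $g_{n,t}$. Q.E.D.

For example, take $z^n$ to be the indicator vector of the first $t$ players. All $n$ players of $g_{n,t}$ are symmetric. Yet, unless P = NP, every polynomial time core rule has formulations of these games on which the first $t=o(n)$ players receive all but a vanishing share of the profit.
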